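# Globally Optimal Low-Rank Matrix Learning with Nonconvex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex penalties on the singular values are a standard tool for learning low-rank matrices. However, their solvers are only guaranteed to approach a critical point. For the FaNCL algorithm of Yao, Kwok and Zhong, the guarantee is an $O(1/T)$ bound on the squared step length after $T$ iterations. In this paper, we strengthen both the limit and the rate for convex losses. We assume that the penalty is unbounded or that the loss is strongly convex. The proposed algorithm approaches the *global* minimum at a rate of $O(T^{-2/d})$ in the number $T$ of gradient evaluations, and the squared step length is $O(T^{-1-2/d})$. For the square and logistic losses, both rates become $\exp(-\Omega(T^{1/d}))$. The exponent $d$ and all constants depend only on scalar parameters of the problem, and not on the matrix size. In particular, for fixed parameters, matrix completion with the log-sum penalty is solved to global accuracy $\epsilon$ in time linear in the data and polylogarithmic in $1/\epsilon$, for any sampling pattern. Lower bounds show that the growth assumption is necessary, and that the order of $d$ is optimal for strongly convex losses.

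## I. Introduction

Many learning tasks require estimating a matrix of low rank. Two prominent examples are matrix completion [1] and robust principal component analysis (RPCA) [2]. Both are commonly solved by adding a penalty on the singular values to a convex loss. The nuclear norm keeps the problem convex, but shrinks the large singular values too much. Concave penalties reduce this bias. Examples are the capped-$\ell_1$, log-sum (LSP), SCAD and MCP penalties.

However, the objective is then nonconvex. Yao, Kwok and Zhong [3] introduced FaNCL, a proximal gradient algorithm that works only with a leading singular subspace. Their main theorem states convergence to a critical point, and comes with an $O(1/T)$ bound on the squared step length. It also asserts finite termination, which fails: with the scalar loss $\frac12(x-z)^2$, the capped-$\ell_1$ penalty and large $z$, each step multiplies the error by a fixed positive factor. The journal version [4] proves that limit points are critical under an extra condition on the inexact step. Its accelerated variant has the same $O(1/T)$ rate.

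Other analyses give whole-sequence convergence and asymptotic rates, often through the Kurdyka–Łojasiewicz inequality [5], [6], [7]. The limit need not be globally optimal, and the constants depend on the instance. Statistical guarantees such as [8] require the curvature of the loss to dominate the concavity of the penalty. Generic acceleration cannot help much. On smooth nonconvex problems, a gradient norm of $\epsilon$ costs $\Omega(\epsilon^{-2})$ evaluations [9], and deterministic first-order methods need $\Omega(\epsilon^{-5/3})$ at every order of smoothness [10]. The closest global algorithms we know are those for weighted low-rank approximation [11], [12]. They achieve relative error, in time exponential in $1/\epsilon$ and in a complexity measure of the weight matrix.

In this paper, we show that a convex loss confines the nonconvexity to a bounded number of variables. First, a search of bounded size comes close to every global minimizer. Second, once a few coordinates are frozen there, gradient descent recovers all the others at a linear rate. It remains to search over the frozen coordinates. Table I summarizes the outcome.

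**Table I.** Dimension-free guarantees after $T$ gradient evaluations.

| method | assumptions | limit points | objective gap | squared step |
|---|---|---|---|---|
| FaNCL and its acceleration [3], [4] | A1–A3, conditions in [4] | critical | — | $O(1/T)$ |
| proposed | A1–A4 | global minimizers | $O(T^{-2/d})$ | $O(T^{-1-2/d})$ |
| proposed | A1–A5 | global minimizers | $e^{-\Omega(T^{1/d})}$ | $e^{-\Omega(T^{1/d})}$ |

Several ingredients are borrowed. The singular value cutoff comes from [3]. The search uses an energy pigeonhole argument in the style of weak regularity [13]. Freezing coordinates is a Lyapunov–Schmidt reduction [14], and gridding a few nonconvex directions follows Vavasis [15]. Finishing with a polynomial system solver is as in [11].

The results are theoretical. The constants are exponential in parameters such as the ratio of the initial loss to the regularization level, and these parameters can be large on real data.

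Section II gives the background, Section III the algorithm, and Section IV the lower bounds. All proofs are in the Appendix.

In the sequel, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_*$ the nuclear norm. The $i$th column of $Y$ is $Y_i$. Arithmetic on real numbers is exact.

## II. Background

### A. Proximal Gradient Algorithms

We consider
$$F^*=\min_{X\in\mathbb R^{m\times n}}F(X),\qquad F(X)=f(X)+\sum_i h(\sigma_i(X)),\tag{1}$$
where $h$ is $\lambda\hat r$ in the notation of [3]. The first three assumptions are those of [3], with the trivial case $h\equiv0$ excluded.

- **A1.** $\nabla f$ is $\rho$-Lipschitz.
- **A2.** $f$ is bounded below. We fix $\Delta>0$ with $f(0)-\inf f\le\Delta$.
- **A3.** $h\not\equiv0$ is concave and non-decreasing on $[0,\infty)$, and $h(0)=0$.

We write $h'$ for the right derivative. A *query* returns $f$ and $\nabla f$ at one matrix. An exact proximal gradient step with stepsize $1/(2\rho)$ uses one query, and satisfies the standard inequality [5]
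$$F(X^{t+1})\le F(X^t)-\tfrac\rho2\|X^{t+1}-X^t\|^2.\tag{2}$$

### B. Convex Losses and Nonconvex Regularizers

We add the following assumption.

- **A4.** $f-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha\ge0$. If $\alpha=0$, then $h$ is unbounded.

Thus, LSP and the Schatten-$p$ penalties can be paired with any convex loss. Capped-$\ell_1$, SCAD, MCP and the rank need some $\alpha>0$, however small. The truncated nuclear norm does not have the form (1), and is not covered. Our fastest rate uses one more assumption.

- **A5.** For some $M>0$ and every real $X$, $\nabla f$ has a holomorphic, $M$-Lipschitz extension to the complex ball of radius $1/M$ around $X$.

Quadratic losses satisfy A5 with $M=\rho$, and the entrywise logistic loss with $M=1$. When A5 is not assumed, we set $M=0$ in all formulas.

For $Y=(L;R)\in\mathbb R^{(m+n)\times\ell}$ and $w\in\mathbb R^\ell$, let $X(Y)=LR^\top$, $\Gamma(Y)=\nabla f(X(Y))$, and
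$$\Phi(Y)=f(X(Y))+\sum_i h\big(\tfrac12\|Y_i\|^2\big),\qquad g_w(Y)=f(X(Y))+\tfrac12\sum_i w_i\|Y_i\|^2.$$
Note that $\nabla g_w(Y)=(\Gamma(Y)R;\ \Gamma(Y)^\top L)+Y\,\mathrm{Diag}(w)$. The following is a form of Rotfel'd's inequality, also used in [16].

**Proposition II.1.** $F(X(Y))\le\Phi(Y)$.

## III. Proposed Algorithm

Throughout this section, A1–A4 hold.

### A. Automatic Bound on the Rank

Define
$$\gamma=\inf_{y>0}\Big\{\frac y2+\frac{h(y)}{2\rho y}\Big\},\qquad k=\Big\lceil\frac{\Delta}{h(\gamma/2)}+\frac{2\Delta}{\rho\gamma^2}\Big\rceil .$$
Here, $\gamma$ is the cutoff of the proximal operator. It is positive, since $h(y)/y\ge h(1)>0$ for $y\le1$.

If $\alpha>0$, let $b=2\sqrt{2\rho\Delta}/\alpha$ and $\kappa=\min(1,\alpha\gamma)$. If $\alpha=0$, choose $b$ with $h(b)>\Delta$, and let $\kappa=\min(1,h'(b))$. In both cases, $\kappa>0$.

**Proposition III.1.** Problem (1) has a minimizer. Let $X^*\neq0$ be one, with rank $\ell$ and reduced SVD $U\mathrm{Diag}(x)V^\top$. Put $Y^*=(L^*;R^*)=(U;V)\mathrm{Diag}(x)^{1/2}$ and $w_i^*=h'(x_i)$. Then
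$$\ell\le k,\qquad x_i\le b,\qquad \|w^*\|\le\|\nabla f(X^*)\|\le\sqrt{2\rho\Delta},\qquad \alpha x_i+w_i^*\ge\kappa.\tag{3}$$
Moreover, $Y^*$ minimizes $g_{w^*}$, and every $Y$ with $\ell$ columns satisfies
$$F^*\le\Phi(Y)\le F^*+g_{w^*}(Y)-g_{w^*}(Y^*).\tag{4}$$

The algorithm uses the following constants, none of which involves $m$ or $n$:
$$a=\sqrt{2kb},\quad \Lambda=2\big(1+\rho+M+\sqrt{2\rho\Delta}\big)(a+2)^2,\quad K=\lceil32\rho\Delta/\kappa^2\rceil,\quad d=k(k+K+2),$$
$$\omega=\frac{\kappa}{40\Lambda^3},\quad \eta=\frac{\kappa\omega^2}{64\Lambda^2},\quad q=\lceil\eta^{-2}\rceil,\quad \beta=\frac{\kappa}{2\Lambda^2},\quad \nu=\frac{\kappa\omega}{8\Lambda}.$$
By (3), $\|Y^*\|\le a$ and $\|X^*\|_*\le\Lambda$. On the set where $\|Y\|\le a+2$ and $\|w\|\le\sqrt{2\rho\Delta}+1$, A1 and the product rule show that $\|\Gamma(Y)\|\le\Lambda$, and that $X(Y)$, $\Gamma(Y)$ and $\nabla g_w(Y)$ are $\Lambda$-Lipschitz in $(Y,w)$.

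### B. Locating a Global Minimizer

Algorithm 1 grows a tree whose nodes are pairs $(P,Q)$ of orthogonal projectors. At each node, it guesses the projection of $Y^*$ and adds the leading subspaces of the gradient at that guess.

**Algorithm 1.** Subspace search for rank $\ell$.

Start from the root $(0,0)$ at depth $0$. For each node $(P,Q)$ of depth less than $q$, and each $\bar Y=(\bar L;\bar R)$ in an $\eta$-net of $\{Y:\|Y\|\le a,\ PL=L,\ QR=R\}$:

1. Query $\bar\Gamma=\Gamma(\bar Y)$.
2. Enlarge the ranges of $P$ and $Q$ by the left and right singular vectors of $\bar\Gamma$ with singular values above $\eta$. The result $(P^+,Q^+)$ is a child of $(P,Q)$.
3. Let $\mathcal P$ be spanned by the columns of $\bar L$ and the (at most) $K$ leading left singular vectors of $P^+\bar\Gamma Q^+$. Record $(\bar Y,\mathcal P)$.

Besides the size of the enlargement, the analysis uses only one property of step 2:
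$$\|\bar\Gamma-P^+\bar\Gamma Q^+\|_2\le2\eta.\tag{5}$$

**Proposition III.2.** For $\ell\le k$, Algorithm 1 produces at most $\exp(\mathrm{poly}(k,\Lambda,1/\kappa))$ records. For each minimizer of rank $\ell$, some record satisfies $\|\bar Y-Y^*\|\le\omega$.

### C. Reduction to a Smaller Problem

Fix a record. Let $\mathcal E=\{(A;0):\mathrm{span}(A)\subseteq\mathcal P\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal E^\perp$. The frozen parameters are $c=(e,w)\in\mathcal E\times\mathbb R^\ell$. We identify this space isometrically with $\mathbb R^{d'}$, where $d'\le\ell(\ell+K+1)\le d-1$. Define
$$Y^0(c)=\bar Y+e,\qquad Y^{t+1}(c)=Y^t(c)-\beta\,\Pi\nabla g_w(Y^t(c)).\tag{6}$$
Each step is one query at a matrix of rank at most $k$.

**Proposition III.3.** Assume that $\|\bar Y-Y^*\|\le\omega$, and let $c^*=((I-\Pi)(Y^*-\bar Y),\,w^*)$. If $\|c-c^*\|\le\nu$, then for all $t$,
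$$\|Y^t(c)-Y^*\|\le\min\Big\{2\omega,\ \Big(1-\frac{\beta\kappa}8\Big)^t\omega+\frac{9\Lambda}{\kappa}\|c-c^*\|\Big\}.$$
Under A5, the same holds for complex $c$, and $Y^t$ is holomorphic on this ball.

### D. Complete Procedure

Algorithm 2 searches over $c$. Under A5, the objective depends analytically on $c$, so almost all queries can be replaced by interpolation.

**Algorithm 2.** Global low-rank learning to accuracy $\epsilon\in(0,1/3)$.

Set $J=\lceil\frac4{\beta\kappa}\log\frac1\epsilon\rceil$ and $\zeta=\frac{\epsilon}{8k\Lambda}$. Let $p$ be the least positive integer with $(1+(p+1)^d)2^{-p}\le\zeta$.

For each $\ell\le k$ and each record of Algorithm 1, cover $[-\Lambda,\Lambda]^{d'}$ by cubes of half-diagonal $\nu/3$. For each cube, take a $\nu\sqrt\epsilon$-net $\mathcal N$ of it, and proceed as follows.

1. Without A5, keep $Y^J(c)$ as a candidate for every $c\in\mathcal N$.
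2. With A5, evaluate $\phi_0(c)=f(X(Y^J(c)))$ and $\phi_i(c)=\frac12\|Y_i^J(c)\|^2$ on the cube's tensor grid of $(p+1)^{d'}$ Chebyshev points. Let $\hat\phi_i$ be the polynomial interpolants, and set
$$\hat\Phi(c)=\hat\phi_0(c)+\sum_{i=1}^\ell h\big(\hat\phi_i(c)+\zeta\big),$$
with $h=0$ on negative numbers. Keep $Y^J(\hat c)$, where $\hat c$ minimizes $\hat\Phi$ on $\mathcal N$.

Add the candidate $Y=0$. Return $X(Y)$ for the candidate with the smallest $\Phi$.

### E. Convergence Analysis

The following is the main result.

**Theorem III.4.** Under A1–A4, Algorithm 2 returns $X$ of rank at most $k$ with $F(X)\le F^*+\epsilon$. It is deterministic and queries only matrices of rank at most $k$. The number of queries is at most
$$C\epsilon^{-d/2}\ \text{ in general},\qquad C\log^d(1/\epsilon)\ \text{ under A5},$$
where $C=\exp(\mathrm{poly}(k,\Lambda,1/\kappa))$.

Combining this with (2) improves the rate of [3] in its own measure.

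**Corollary III.5.** For large $T$, let $X_T$ be the output at the accuracy for which the above bound equals $T$.

1. The sequence $\{X_T\}$ is bounded, and all its limit points are global minimizers.
2. $F(X_T)-F^*\le(C/T)^{2/d}$.
3. $T$ exact proximal steps started at $X_T$ satisfy $\min_t\|X^{t+1}-X^t\|^2\le\frac2{\rho T}(C/T)^{2/d}$.

Under A5, $(C/T)^{2/d}$ can be replaced by $\exp(-(T/C)^{1/d})$.

### F. Further Speedup for Matrix Completion

Let $f(X)=\frac12\sum_{(i,j)\in\Omega}(X_{ij}-O_{ij})^2+\frac\alpha2\|X\|^2$, where $\Omega$ and $O$ are arbitrary. The gradient at a factored matrix is sparse plus low-rank [17], so queries are cheap. We replace the SVD in step 2 of Algorithm 1 by a Gaussian sketch [18], and the search over $\mathcal N$ by a polynomial system solver. The entire running time is then polylogarithmic in $1/\epsilon$. Here, a Gaussian sample, an evaluation of $h$, and a matrix factorization of bounded size each have unit cost.

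**Theorem III.6.** Let $h$ be LSP with $\alpha\ge0$, or capped-$\ell_1$, SCAD or MCP with $\alpha>0$. With probability at least $1/2$, a factored $X$ with $F(X)\le F^*+\epsilon$ is found in
$$C'\Big[(|\Omega|+m+n)\log^d(1/\epsilon)+\log^{O(d)}(1/\epsilon)\Big]$$
operations, where $C'$ depends only on $h$, $\alpha$ and $\Delta$.

Keeping the best of $t$ independent runs reduces the failure probability to $2^{-t}$.

### G. Handling RPCA and Bounded Regularizers

In RPCA, eliminating the sparse component gives the loss $f(X)=\min_S\frac12\|X+S-O\|^2+\lambda'\|S\|_1$. This is a Moreau envelope, so it is convex and satisfies A1 with $\rho=1$. It is also nonnegative. Hence, for any unbounded $h$, Theorem III.4 yields an $\epsilon$-globally optimal pair $(X,S)$.

If $h$ is bounded and $f$ is merely convex, the theorem can be applied to $f+\frac\alpha2\|\cdot\|^2$ for any $\alpha>0$. The output then satisfies $F(X)\le F(X')+\frac\alpha2\|X'\|^2+\epsilon$ for every $X'$.

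## IV. Lower Bounds

The following shows that the growth condition in A4 cannot be removed. Together with Theorem III.4, it implies that a deterministic dimension-free global guarantee for all convex losses exists exactly when $h$ is unbounded.

**Proposition IV.1.** Let $h$ be bounded and $\Delta\ge4\sup h$. For every $T$ and every deterministic algorithm making $T$ queries, there is a convex quadratic $f$ satisfying A1–A2 on which the output has $F(X)\ge F^*+\Delta/2$.

For fixed $h$, $\rho$ and $\alpha>0$, we have $d=O(\Delta^2)$ as $\Delta$ grows. Without A5, this order is optimal.

**Proposition IV.2.** Assume that $\frac\rho4y^2+h(y)$ is not convex on $[0,\infty)$. Then there is $z>0$, depending only on $h$ and $\rho$, with the following property. Let $s=\lfloor\Delta/(\rho z^2)\rfloor\ge1$. Any algorithm that reaches accuracy $\epsilon$ with probability $1/2$, on all problems satisfying A1–A4 with $\alpha=\rho/4$, needs $\Omega(\epsilon^{-s^2/2})$ queries as $\epsilon\to0$.

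## V. Conclusion

In this paper, we studied low-rank learning with a convex loss and a concave spectral penalty. Under a necessary growth condition, convergence to a critical point at a rate of $O(1/T)$ can be replaced by convergence to the global minimum, with a faster dimension-free decay of the step length. For the square loss, the number of gradient evaluations is polylogarithmic in the accuracy. We have not determined the optimal power of the logarithm, nor how far the constant $C$ can be reduced.

## Appendix

### A. Proof of Proposition II.1

Let $s_i=\frac12\|Y_i\|^2$ and $\sigma_i=\sigma_i(LR^\top)$. Delete the zero columns, and order the rest so that $s_1\ge\dots\ge s_\ell>0$. The truncated SVD is a best rank-$j$ approximation in nuclear norm. Thus,
$$\sum_{i>j}\sigma_i\le\Big\|\sum_{i>j}L_iR_i^\top\Big\|_*\le\sum_{i>j}s_i .$$
Let $t_0=0$ and $t_i=h'(s_i)$, so that $t_0\le t_1\le\dots\le t_\ell$. By concavity and summation by parts,
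$$\sum_i\big(h(\sigma_i)-h(s_i)\big)\le\sum_it_i(\sigma_i-s_i)=\sum_{j=0}^{\ell-1}(t_{j+1}-t_j)\sum_{i>j}(\sigma_i-s_i)\le0.\qquad\blacksquare$$

### B. Proof of Proposition III.1

$F$ is lower semicontinuous, and coercive by A2 and A4. So a minimizer exists.

Concavity gives
$$h(s)\le h(x_i)+w_i^*(s-x_i)\qquad(s\ge0).\tag{7}$$
Together with Proposition II.1, this proves (4). In particular, $Y^*$ minimizes $g_{w^*}$. The equation $\nabla g_{w^*}(Y^*)=0$ gives
$$\nabla f(X^*)V_i=-w_i^*U_i,$$
and hence $\|w^*\|\le\|\nabla f(X^*)\|$.

Since $F(X^*)\le f(0)$, we have $f(X^*)\le f(0)$ and $\sum_ih(x_i)\le\Delta$. By A1, $\|\nabla f(X)\|^2\le2\rho(f(X)-\inf f)$. So the gradients at $0$ and $X^*$ have norm at most $\sqrt{2\rho\Delta}$.

Removing $x_iU_iV_i^\top$ from $X^*$ raises $f$ by at most $w_i^*x_i+\frac\rho2x_i^2$, and lowers the penalty by $h(x_i)$. By optimality, $h(x_i)\le w_i^*x_i+\frac\rho2x_i^2$. Taking $y=x_i$ in the definition of $\gamma$ gives
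$$\gamma\le x_i+w_i^*/(2\rho).\tag{8}$$
Thus, each $i$ has $x_i\ge\gamma/2$ or $w_i^*\ge\rho\gamma$. There are at most $\Delta/h(\gamma/2)$ indices of the first kind, and at most $2\Delta/(\rho\gamma^2)$ of the second. Hence, $\ell\le k$.

If $\alpha>0$, strong convexity and $f(X^*)\le f(0)$ give $\frac\alpha2\|X^*\|\le\|\nabla f(0)\|$, so $x_i\le b$. Since $\alpha\le\rho$, (8) gives $\alpha x_i+w_i^*\ge\alpha\gamma$. If $\alpha=0$, then $h(x_i)\le\Delta<h(b)$. So $x_i<b$ and $w_i^*\ge h'(b)$. $\blacksquare$

### C. Proof of Proposition III.2

Each enlargement adds at most $\Lambda^2/\eta^2$ dimensions on each side. Every net therefore lies in a ball of radius $a$ and dimension at most $2kq\Lambda^2/\eta^2$. As the depth is $q$, the bound on the number of records follows.

We now follow one path from the root. At its node $(P_j,Q_j)$ of depth $j$, let
$$Y^{(j)}=(P_jL^*;Q_jR^*),\qquad X^{(j)}=P_jX^*Q_j,\qquad\Gamma^{(j)}=\nabla f(X^{(j)}).$$
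Continue to the child generated by a net point $\bar Y^{(j)}$ within $\eta$ of $Y^{(j)}$. Then $\|\Gamma^{(j)}-\Gamma(\bar Y^{(j)})\|\le\Lambda\eta$. The map $E\mapsto E-P_{j+1}EQ_{j+1}$ does not increase the Frobenius norm, so (5) gives
$$\|\Gamma^{(j)}-P_{j+1}\Gamma^{(j)}Q_{j+1}\|_2\le3\Lambda\eta.$$

The maps $X\mapsto P_jXQ_j$ are nested orthogonal projections. Hence, the increments $X^{(j+1)}-X^{(j)}$ are mutually orthogonal, and some $j<q$ satisfies
$$\|X^{(j+1)}-X^{(j)}\|\le\|X^*\|/\sqrt q\le\Lambda\eta.$$
For this $j$, write
$$\langle\Gamma^{(j)},X^*-X^{(j)}\rangle=\langle\Gamma^{(j)},X^{(j+1)}-X^{(j)}\rangle+\langle\Gamma^{(j)}-P_{j+1}\Gamma^{(j)}Q_{j+1},X^*\rangle.$$
Since $\|\Gamma^{(j)}\|\le\Lambda$ and $\|X^*\|_*\le\Lambda$, this is at least $-4\Lambda^2\eta$.

Let $H=(A;B)=Y^*-Y^{(j)}$. We have
$$\|X^*-X^{(j)}\|^2\ge\|(I-P_j)X^*\|^2=\sum_ix_i\|A_i\|^2,$$
and likewise with $B$. Averaging gives $\|X^*-X^{(j)}\|^2\ge\frac12\sum_ix_i\|H_i\|^2$. By optimality of $Y^*$, Pythagoras, A4 and (3),
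$$\begin{aligned}0&\ge g_{w^*}(Y^*)-g_{w^*}(Y^{(j)})=f(X^*)-f(X^{(j)})+\tfrac12\sum_iw_i^*\|H_i\|^2\\&\ge-4\Lambda^2\eta+\tfrac14\sum_i(\alpha x_i+w_i^*)\|H_i\|^2\ \ge\ -4\Lambda^2\eta+\tfrac\kappa4\|H\|^2.\end{aligned}$$
Thus, $\|H\|\le\omega/2$, and $\|\bar Y^{(j)}-Y^*\|\le\omega/2+\eta\le\omega$. $\blacksquare$

### D. Proof of Proposition III.3

*1) Curvature in the free directions.* Let $H=(A;B)\in\mathcal E^\perp$ be real with $\|H\|\le\omega$. We first show that
$$\langle\nabla g_{w^*}(Y^*+H),H\rangle\ge\tfrac\kappa2\|H\|^2.\tag{9}$$
Write $X=X(Y^*+H)$, $\Gamma=\nabla f(X)$, $\Gamma^*=\nabla f(X^*)$ and $N=AR^{*\top}+L^*B^\top$. Then $X-X^*=N+AB^\top$. Subtracting $\nabla g_{w^*}(Y^*)=0$, the left side of (9) equals $\langle\Gamma,N+2AB^\top\rangle-\langle\Gamma^*,N\rangle+\sum_iw_i^*\|H_i\|^2$, which is
$$\langle\Gamma-\Gamma^*,X-X^*\rangle+\langle\Gamma+\Gamma^*,AB^\top\rangle+\sum_iw_i^*\|H_i\|^2.\tag{10}$$

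Consider the first term. The columns of $A$ are orthogonal to $\mathcal P$, so $\|A^\top L^*\|=\|A^\top(L^*-\bar L)\|\le\omega\|A\|$. Hence,
$$\|N\|^2=\sum_ix_i\|H_i\|^2+2\,\mathrm{tr}(A^\top L^*B^\top R^*)\ge\sum_ix_i\|H_i\|^2-a\omega\|H\|^2.$$
Also, $\|N\|\le a\omega$, so $2\|N\|\|AB^\top\|\le a\omega\|H\|^2$. By A4, the first term of (10) is at least
$$\alpha\|X-X^*\|^2\ge\sum_i\alpha x_i\|H_i\|^2-2\Lambda^2\omega\|H\|^2.$$

For the second term, let $\tilde\Gamma=P^+\bar\Gamma Q^+$. By (3) and the choice of $K$,
$$\sigma_{K+1}(\tilde\Gamma)\le\sigma_{K+1}(\bar\Gamma)\le\sigma_{K+1}(\Gamma^*)+\Lambda\omega\le\kappa/4+\Lambda\omega.$$
The definition of $\mathcal P$ gives $|\langle\tilde\Gamma,AB^\top\rangle|\le\sigma_{K+1}(\tilde\Gamma)\|A\|\|B\|$. By (5), both $\Gamma$ and $\Gamma^*$ are within $2\Lambda\omega+2\eta$ of $\tilde\Gamma$ in spectral norm. So the second term has absolute value at most $(\kappa/4+3\Lambda\omega+2\eta)\|H\|^2$.

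By (3), the sum (10) is at least $(\frac34\kappa-5\Lambda^2\omega-2\eta)\|H\|^2$. This proves (9).

*2) Contraction.* Since $\|\nabla g_{w^*}(Y^*+H)\|\le\Lambda\|H\|$, (9) gives
$$\|H-\beta\Pi\nabla g_{w^*}(Y^*+H)\|\le(1-\beta\kappa+\beta^2\Lambda^2)^{1/2}\|H\|\le(1-\beta\kappa/4)\|H\|.\tag{11}$$

Now assume A5, and extend all formulas to complex arguments without conjugation. If $\|Y-Y^*\|\le\Lambda^{-2}$, then $\|X(Y)-X^*\|\le(a+2)\Lambda^{-2}<1/M$. So $\nabla g_w(Y)$ is holomorphic for such $Y$ and $\|w-w^*\|\le1$. By the product rule, its Lipschitz constant there is at most
$$M(a+2)^2+2\big(\sqrt{2\rho\Delta}+1\big)+a+2\le\Lambda.$$

Letting $H\to0$ in (11) shows that $I-\beta\Pi\nabla^2g_{w^*}(Y^*)$ has norm at most $1-\beta\kappa/4$ on $\mathcal E^\perp$. Its complexification has the same norm. For complex $H$ with $\|H\|\le\omega$, Cauchy's estimates on the ball of radius $\Lambda^{-2}$ give
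$$\|\nabla g_{w^*}(Y^*+H)-\nabla^2g_{w^*}(Y^*)H\|\le\sum_{j\ge2}\Lambda^{2j-1}\|H\|^j\le2\Lambda^3\|H\|^2\le\tfrac\kappa{20}\|H\|.$$
Thus, (11) holds for complex $H$ with the factor $1-\beta\kappa/8$.

*3) Perturbation.* Write $c^*=(e^*,w^*)$ and $H^t=\Pi(Y^t-Y^*)$. By (6), $Y^t=Y^*+H^t+(e-e^*)$ and $\|H^0\|\le\omega$. As long as $\|H^t\|\le\omega$, part 2 and the Lipschitz bound give
$$\|H^{t+1}\|\le(1-\beta\kappa/8)\|H^t\|+\beta\Lambda\|c-c^*\|.$$
Since $\Lambda\nu=\kappa\omega/8$, induction shows that $\|H^t\|\le\omega$ for all $t$. Summing the recursion gives
$$\|H^t\|\le(1-\beta\kappa/8)^t\omega+(8\Lambda/\kappa)\|c-c^*\|.$$
Adding $\|e-e^*\|$ yields both claimed bounds. Under A5, all iterates stay in the domain of holomorphy, so $Y^t$ is holomorphic. $\blacksquare$

### E. Proof of Theorem III.4

By Proposition II.1, it suffices to find one candidate with $\Phi\le F^*+\epsilon$. If $0$ is a minimizer, take $Y=0$. Otherwise, fix a minimizer and the record given by Proposition III.2. Since $c^*\in[-\Lambda,\Lambda]^{d'}$, some cube $\mathcal C$ contains it.

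Let $c'\in\mathcal N$ be within $\nu\sqrt\epsilon$ of $c^*$. By Proposition III.3 and the choice of $J$, $\|Y^J(c')-Y^*\|\le3\omega\sqrt\epsilon$. As $\nabla g_{w^*}(Y^*)=0$,
$$g_{w^*}(Y^J(c'))-g_{w^*}(Y^*)\le\tfrac92\Lambda\omega^2\epsilon\le\epsilon/2.\tag{12}$$

*1) Without A5.* By (4) and (12), $Y^J(c')$ is the required candidate. The total number of cubes is $\exp(\mathrm{poly}(k,\Lambda,1/\kappa))$. Up to a factor of the same form, each cube has $\epsilon^{-d'/2}$ net points. Each point costs $J+1$ queries. The bound follows from $d'\le d-1$.

*2) With A5.* Extend $f$ holomorphically near $X^*$ by integrating its gradient along segments. By Proposition III.3, every $\phi_i$ extends holomorphically to $\|c-c^*\|\le\nu$. There, $\|Y^J-Y^*\|\le2\omega$. Hence,
$$|\phi_0-f(X^*)|\le2\Lambda\cdot2\Lambda\omega\le1,\qquad|\phi_i-x_i|\le2a\omega+2\omega^2\le1\quad(i\ge1).$$

Let $c_0$ be the center of $\mathcal C$. For $c\in\mathcal C$ and complex $|t|\le2$, the point $c_0+t(c-c_0)$ is within $\nu$ of $c^*$. By Cauchy's estimates in $t$, the degree-$p$ Taylor polynomial of $\phi_i$ at $c_0$ has error at most $2^{-p}$ on $\mathcal C$.

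Tensor interpolation reproduces this polynomial. In each coordinate, interpolation at $p+1$ Chebyshev points has Lebesgue constant at most $1+\frac2\pi\log(p+1)\le p+1$ [19]. Therefore,
$$|\hat\phi_i-\phi_i|\le(1+(p+1)^d)2^{-p}\le\zeta\quad\text{on }\mathcal C.$$
In particular, $\phi_i\le\hat\phi_i+\zeta\le\phi_i+2\zeta$. Monotonicity of $h$, (7) and $\sum_iw_i^*\le k\Lambda$ now give, for $c\in\mathcal C$,
$$\Phi(Y^J(c))-\zeta\le\hat\Phi(c)\le F^*+g_{w^*}(Y^J(c))-g_{w^*}(Y^*)+(1+2k\Lambda)\zeta.\tag{13}$$
Using $\hat\Phi(\hat c)\le\hat\Phi(c')$ and (12),
$$\Phi(Y^J(\hat c))\le F^*+\epsilon/2+4k\Lambda\zeta=F^*+\epsilon.$$

Each cube costs $((p+1)^{d'}+1)(J+1)$ queries. Both $p$ and $J$ are at most $\mathrm{poly}(k,\Lambda,1/\kappa)\log(1/\epsilon)$, and $d'+1\le d$. $\blacksquare$

### F. Proof of Corollary III.5

Part 2 follows by solving the query bound for $\epsilon$. Part 1 then follows from coercivity and lower semicontinuity of $F$. Summing (2) over $T$ steps gives $\min_t\|X^{t+1}-X^t\|^2\le\frac2{\rho T}(F(X_T)-F^*)$, which is part 3. $\blacksquare$

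### G. Proof of Theorem III.6

Here, A5 holds with $M=\rho=1+\alpha$. Implied constants may depend on $h$, $\alpha$ and $\Delta$. A query at a factored matrix, together with a bounded number of products of the gradient with vectors, takes $O(|\Omega|+m+n)$ operations.

*1) Sketching.* In step 2 of Algorithm 1, enlarge $P$ by the columns of $\bar\Gamma\Xi$, where $\Xi$ is a fresh standard Gaussian matrix with $N=\lceil8q\Lambda^4/\eta^4\rceil$ columns. Enlarge $Q$ in the same way using $\bar\Gamma^\top$.

Let $E=\bar\Gamma\bar\Gamma^\top-\frac1N\bar\Gamma\Xi\Xi^\top\bar\Gamma^\top$. Since $(I-P^+)\bar\Gamma\Xi=0$, we have $\|(I-P^+)\bar\Gamma\|_2^2\le\|E\|$. The Gaussian fourth moments give
$$\mathbb E\|E\|^2=\big(\|\bar\Gamma\|^4+\|\bar\Gamma\bar\Gamma^\top\|^2\big)/N\le2\Lambda^4/N.$$
By Markov's inequality, $\|(I-P^+)\bar\Gamma\|_2>\eta$ with conditional probability at most $1/(4q)$. The same holds for $\|\bar\Gamma(I-Q^+)\|_2$.

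Property (5) is needed only along the path in Appendix C, which uses $2q$ sketches. So it holds on that path with probability at least $1/2$. All projectors are stored as orthonormal bases with a bounded number of columns. Step 3 is then an SVD of bounded size, and Algorithm 1 takes $O(|\Omega|+m+n)$ operations.

*2) Minimizing $\hat\Phi$.* We use Renegar's theorem [20]: feasibility of a Boolean combination of $s$ polynomial inequalities of degree at most $D\ge2$ in $d$ real variables can be decided with $(sD)^{O(d)}$ arithmetic operations, comparisons and evaluations of the Boolean formula.

On the cube $\mathcal C$ of Appendix E, all arguments $\hat\phi_i+\zeta$ of $h$ lie in $[0,\Lambda]$. On this interval, capped-$\ell_1$, SCAD and MCP consist of at most three polynomial pieces. LSP is $h(y)=\lambda\log(1+y/\theta)$ with $\theta>0$. Its Taylor series at $\Lambda$ converges geometrically on $[0,\Lambda]$, so we replace it by a polynomial of degree $O(\log(1/\epsilon))$ with error at most $\zeta$. This changes $\hat\Phi$ by at most $k\zeta$.

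Whether the resulting function is at most a given level somewhere in a given box can now be decided in $\log^{O(d)}(1/\epsilon)$ operations. On each cube, we bisect the level in $[f(0)-\Delta-1,f(0)+1]$ to accuracy $\epsilon$, and skip the cube if the top level is infeasible. We then bisect the coordinates, keeping a feasible box, until its diameter is at most $\epsilon$. Let $\hat c$ be its center.

On $\mathcal C$, (12) and (13) show that $\hat c$ is within $\epsilon$ of a point $c$ with $\Phi(Y^J(c))\le F^*+O(\epsilon)$. The cube lies within $2\nu/3$ of $c^*$. By Proposition III.3 and Cauchy's estimates, $Y^J$ is $(6\omega/\nu)$-Lipschitz on it. All four penalties are Lipschitz, so $\Phi(Y^J(\hat c))\le F^*+O(\epsilon)$.

The other cubes do no harm, because candidates are compared by their true value of $\Phi$. Rescaling $\epsilon$ and adding the costs completes the proof. $\blacksquare$

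### H. Proof of Proposition IV.1

We use a resisting oracle [21]. Let $N=T+1$, $m=1$ and $n=2N$. For orthonormal $u_1,\dots,u_N$, put $y_0=\sqrt{8\Delta/\rho}$, $y_i=\langle u_i,X\rangle$, and
$$f(X)=\frac\rho8\sum_{i=0}^{N-1}\Big(y_i-\frac12y_{i+1}\Big)^2.$$
This is a convex quadratic with Hessian norm at most $9\rho/16$, $f(0)=\Delta$ and $\min f=0$. Since $X$ has rank at most one, $F^*\le\sup h\le\Delta/4$.

Treat the output as query number $N$. After query $i$, choose $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to the first $i$ queries. Then $y_j=0$ at query $i$ for all $j\ge i$, so the answer depends only on $u_1,\dots,u_i$. The answers are thus consistent with the final $f$.

At the output, $y_N=0$, and so $\sum_{i<N}2^{-i}(y_i-\frac12y_{i+1})=y_0$. By Cauchy–Schwarz, $F(X)\ge f(X)\ge\frac34\Delta$. $\blacksquare$

### I. Proof of Proposition IV.2

The function $\frac\rho4y^2+h(y)$ is lower semicontinuous, strictly increasing, superlinear and nonconvex. So some supporting line of positive slope $\rho z/2$ touches it at two points $y_1<y_2$. Both points minimize $\frac\rho4(y-z)^2+h(y)$.

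On $2s\times2s$ matrices, let $f_0(X)=\frac\rho4\|X-zI\|^2$, with corresponding objective $F_0$. By von Neumann's trace inequality, $F_0$ is minimized by $y_1I+(y_2-y_1)P$ for every orthogonal projector $P$ of rank $s$. These matrices form a compact manifold of dimension $s^2$.

Let $\delta=8\sqrt{\epsilon/\rho}$. Choose $N=\Omega(\delta^{-s^2})$ points $Z_j$ on this manifold whose closed $\delta$-balls are disjoint, and set
$$f_j(X)=f_0(X)-2\epsilon\big(1-\|X-Z_j\|^2/\delta^2\big)_+^2 .$$
The gradient of the subtracted term has Lipschitz constant $16\epsilon/\delta^2=\rho/4$. Hence, $f_j$ satisfies A1, and A4 with $\alpha=\rho/4$. For small $\epsilon$, it also satisfies $f_j(0)-\inf f_j\le\frac12\rho z^2s+2\epsilon\le\Delta$.

Outside the $j$th ball, $f_j=f_0$, and the objective exceeds its minimum by at least $2\epsilon$. Fix the algorithm's random seed. When it is run on $f_0$, its $T$ queries and its output meet at most $T+1$ balls. For every other $j$, it behaves identically on $f_j$, and fails. For uniformly random $j$, the success probability is therefore at most $(T+1)/N$. Hence, $T\ge N/2-1=\Omega(\epsilon^{-s^2/2})$. $\blacksquare$
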